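# The Memory–Replay Tradeoff in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner meets $k$ tasks one at a time and must stay accurate on all of them. Chen, Papadimitriou and Peng showed that, for VC dimension $d$, $b$-bit data and error $\epsilon$, this takes $\Omega(kdb/\epsilon)$ bits of memory if no task is ever revisited. We determine how much memory revisits can save. Suppose the learner may replay old tasks $R$ times in total, and must be accurate on all past tasks after every arrival. For $R\le\min\{d,k^2\}/36$, the optimal worst-case memory is
$$\tilde\Theta\left(\frac{kdb}{\epsilon(R+1)}+db\right).$$
The algorithm works for every VC class and every $R$. In particular, when $d\ge k$, one replay per task on average prevents forgetting at all times, with a memory about the size of a single training set. The replays must be chosen in reaction to the new task. If they are scheduled before it is seen, as in periodic or random replay, then $\Omega(kdb/\epsilon)$ bits remain necessary even with $k^2/100$ replays.

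## 1 Introduction

A model trained on one task after another tends to lose what it learned earlier. The most common remedy is *replay*: return to an old task and train on it again. Replay has a cost, since an archive must be reloaded or an environment revisited. Returning to every old task at every step is simply retraining from scratch, and its total cost is quadratic in the number of tasks.

Chen, Papadimitriou and Peng [CPP22] formulated continual learning in the PAC framework and studied two extremes. A learner that never returns needs $\Omega(kdb/\epsilon)$ bits, about as much as storing all $k$ training sets. A learner that makes $O(\log(k/\epsilon))$ complete passes needs only $\tilde O(db)$ bits. From this they suggested that replay is the most promising approach to the problem.

Their multi-pass learner, however, produces a classifier only after its last pass. A deployed system has to work throughout its life, and rerunning the algorithm after each arrival costs about $k^2\log(k/\epsilon)$ visits. Their lower bound, in turn, says nothing once a single return is allowed. This leaves open the question behind the replay approach: *how often must a learner return to the past in order not to forget it?*

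We show that a few well-chosen returns suffice. A total of $R$ replays over the learner's life divides the memory requirement by about $R$, and this rate is optimal.

### 1.1 Our results

Let $\mathcal H$ be a class of VC dimension at most $d$ over a universe $\mathcal X$ with $|\mathcal X|\le 2^b$. The tasks $\mathcal D_1,\dots,\mathcal D_k$ are data distributions consistent with one hypothesis of $\mathcal H$. As in [CPP22], the learner may draw any number of samples while visiting a task, and its memory is what it carries between visits. After task $t$ arrives, it may revisit tasks of its choice, and each revisit is a *replay*. It must then hold one classifier with error at most $\epsilon$ on each of $\mathcal D_1,\dots,\mathcal D_t$. Section 2 gives the formal definition.

Our first result limits what replay can achieve.

**Theorem 1.1.** *There is a constant $C_0$ such that, for all $\epsilon\in(0,0.01]$, $k\ge2$, $d\ge3$ and $b\ge C_0\log(kd/\epsilon)$, some class $\mathcal H$ of VC dimension at most $d$ on at most $2^b$ points has the following property. Every $(\epsilon,0.01)$-continual learner for $\mathcal H$ over $k$ tasks needs $\Omega(db)$ bits of memory. If it makes at most $R\le\min\{d,k^2\}/36$ replays, it needs*
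$$\Omega\left(\frac{kdb}{\epsilon(R+1)}\right)$$
*bits. If in addition $R\le k/8$, this holds even when only the last classifier has to be accurate.*

The case $R=0$ is the main theorem of [CPP22]. Our main result is a matching algorithm.

**Theorem 1.2.** *Let $\epsilon,\delta\in(0,1/2]$, let $k,d\ge1$ and $R\ge0$ be integers, and put $\Gamma=\log(kd/(\epsilon\delta))$. Every class of VC dimension at most $d$ has an $(\epsilon,\delta)$-continual learner over $k$ tasks that makes at most $R$ replays and stores*
$$O\left(\Gamma^6\left(\frac{kd}{\epsilon(R+1)}+d\right)+\Gamma\cdot\frac k\epsilon\right)$$
*labeled examples and $O(\Gamma^2)$ further bits.*

The number of stored examples does not depend on $b$ or on the Littlestone dimension. The term $k/\epsilon$ is dominated whenever $R\le d$. The two theorems therefore give the tradeoff in the abstract, with $\tilde\Theta$ hiding only powers of $\log(kd/\epsilon)$. For $d\ge k$, some points on the curve are as follows.

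| Total replays | Memory in bits, up to logarithms |
|---|---|
| $0$ | $kdb/\epsilon$ |
| $\sqrt k$ | $\sqrt k\,db/\epsilon$ |
| $k$ | $db/\epsilon$, one training set |
| $k/\epsilon$, if $d\ge k/\epsilon$ | $db$, one hypothesis |

Our learner replays a task when it detects that the task has been forgotten. The last result shows that some such reaction is essential. Call a learner *blind* if it fixes the replays that will follow task $t$ before it sees task $t$. Its choice may depend on everything it remembers, so this includes periodic, random and expanding-interval schedules.

**Theorem 1.3.** *For the class of Theorem 1.1, every blind $(\epsilon,0.01)$-continual learner with at most $k^2/100$ replays needs $\Omega(kdb/\epsilon)$ bits of memory.*

Thus, for constant $\epsilon$, $d\ge k$ and memory $\tilde O(db)\ll kdb$, reactive learners need only $k$ replays, while blind learners need $\Omega(k^2)$.

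### 1.2 Technique overview

#### 1.2.1 Lower bounds

**Queries that reveal nothing.** Following [CPP22], the old tasks hide random lines of positive examples in many finite planes, and a new task puts negative examples into a few of these planes. In [CPP22] the negative examples are chosen to avoid the hidden line, and much of the proof controls the resulting leak of information. We instead use about $\sqrt p$ random points of $\mathbb F_p^2$, independent of the line. They are few enough to miss the line, and so numerous that a concise classifier rejecting them rejects most of the plane. An accurate classifier then confines the line to $4p$ candidates out of $p^2$.

**Handling adaptive replays.** We cannot argue that a task which was not replayed remains unknown. For example, the parity of several tasks recovers any one of them from the others. We therefore let the new task collide with $r$ old tasks, where $r$ is twice the number of replays available. We erase a random half of the old tasks. At least a $2^{-r}$ fraction of the successful queries avoid replaying erased tasks and still expose many erased lines. This small fraction suffices to recover a constant fraction of all the information in the lines from the learner's memory.

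#### 1.2.2 The algorithm

**Bounding the damage over a lifetime.** Retraining on a buffer of $m$ old examples damages about a $d/m$ fraction of the old data. Each retraining may damage a different part, so this bound allows a number of repairs quadratic in $k$. We need an update rule whose *total* damage, over all future tasks, is $\tilde O(d/m)$.

**Specialists.** From $m$ examples of a distribution we build a classifier that may abstain. It makes $\tilde O(d)$ mistakes on any future sequence, and it reacts to a mistake only by abstaining more. Over its whole life it errs or abstains on a $\tilde O(d/m)$ fraction of its own distribution. It predicts when a mistake would halve the number of possible labelings of a random subsample. Because each subsample omits most of the stored examples, the omitted ones serve as a holdout.

**Putting them together.** We keep logarithmically many specialists in a decision list, oldest first, and merge them like the digits of a binary counter. A small test set for each task detects forgetting. The forgotten part of a task is replayed and inserted as new data, weighted by its mass. The total forgotten mass is $\tilde O(kd/m)$, and each replay accounts for $\Omega(\epsilon)$ of it. Hence $R=\tilde O(kd/(\epsilon m))$.

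### 1.3 Additional related work

**Continual learning.** The closest work is [CPP22]. Their $c$-pass learner makes $(c-1)k$ scheduled replays, is judged only at the end, and uses about $(k/\epsilon)^{2/c}db$ bits. Xu [Xu26] proves memory bounds for protective updates in regression, with the history compressed once. Replay has also been analyzed in feature-learning models [DXJ26] and for dependent tasks [PTX+26]. We know of no earlier tradeoff between memory and the number of adaptively chosen revisits for PAC tasks. Replaying the data that an update would harm is an established heuristic [ACB+19], as are schedules based on forgetting curves [FWL+26].

**Learning with abstention.** Our specialists follow an idea of Goel, Hanneke, Moran and Shetty [GHMS23]: predict only when a mistake would reduce the complexity of the version space on clean data. They obtain $O(d^2\log T)$ errors in $T$ rounds when the clean distribution is known. See [YB26, BEG+26] for later tradeoffs in that model. We need a different guarantee, with a sample of size nearly linear in $d$ and a bound on the union of all abstention regions over time.

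**Tools.** We use halving [Lit88], the union bound for compression schemes [LW86], the subsampling of voters from [SFBL98], the convexity argument for cross-validation from [BKL99], and the logarithmic method [BS80]. The hardness of lines goes back to [Aar04, FX15]. The erasure argument is a form of cell sampling [PTW10, Lar12].

## 2 Preliminaries

**PAC learning.** An example is a pair $z=(x,y)\in\mathcal X\times\{0,1\}$, and $\bar z=(x,1-y)$. The loss of a classifier $f$ on a distribution $\mathcal D$ is $\ell_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[f(x)\ne y]$. By the Sauer–Shelah lemma, a class of VC dimension at most $d$ induces at most $(m+1)^d$ labelings on $m$ points. Logarithms are natural unless a base is shown.

**Continual learning.** The tasks $\mathcal D_1,\dots,\mathcal D_k$ are fixed in advance, and some $h^*\in\mathcal H$ has loss zero on all of them. An example is *genuine* if it agrees with $h^*$.

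**Definition 2.1 (Continual learning with replay).** A learner has an $M$-bit state and a read-only random string $\omega$. In a *visit* to task $i$, it draws any number of samples from $\mathcal D_i$ and rewrites its state. Nothing else survives the visit.

Phase $t\in[k]$ begins with a visit to task $t$. After each visit, the learner uses its state, $t$ and $\omega$ to do one of two things:

- *replay* a task $i\le t$, that is, visit it again; or
- end the phase and decode a classifier $f_t:\mathcal X\to\{0,1\}$.

It is an *$(\epsilon,\delta)$-continual learner* if, with probability at least $1-\delta$, we have $\ell_{\mathcal D_i}(f_t)\le\epsilon$ for all $i\le t\le k$. A budget of $R$ replays is a hard limit on the total over all phases.

The classifiers may be improper. They are not told which task a test point comes from.

**Concentration.** Besides Hoeffding's inequality, we use two Chernoff bounds. If $X$ is a sum of independent indicators and $\mathbb EX\le\mu$, then
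$$\Pr[X\ge x]\le(e\mu/x)^x\quad(x\ge\mu),\qquad \Pr\big[|X-\mathbb EX|>\mu/4\big]\le2e^{-\mu/48}.\tag{1}$$

## 3 Lower bounds for continual learning with replay

We construct the class in Section 3.1. In Section 3.2 we describe the hard instances and derive Theorem 1.1 from an encoding lemma, which is proved in Section 3.3.

### 3.1 Hypothesis class

**Data universe.** Let $\kappa=\lfloor kd/\epsilon\rfloor$, let $p$ be a prime in $[2^{b/4},2^{b/4+1}]$, and let $\mathcal X=[\kappa]\times\mathbb F_p^2$. For large enough $C_0$ we have $p\ge\kappa^{100}$ and $|\mathcal X|\le2^b$. Each of the $\kappa$ planes is a *cell*. A *line* is the graph of an affine function $\mathbb F_p\to\mathbb F_p$, so each cell has $p^2$ lines.

**Hypothesis class.** Let $\Delta=\lfloor d/3\rfloor$. A hypothesis selects at most $\Delta$ cells and one line in each. On a selected cell it is the indicator of that line. On every other cell it is identically $1$.

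**Lemma 3.1.** *The VC dimension of $\mathcal H$ is at most $d$.*

*Proof.* A shattered set can be labeled all $0$, so it meets at most $\Delta$ cells. It cannot have four points in one cell: if exactly three of them can be labeled $1$, those three lie on a line, and then no hypothesis labels exactly two of the three with $1$. Its size is therefore at most $3\Delta$. ∎

For a classifier $f$ and a cell $c$, define a set of lines $\mathsf{List}_c(f)$. It is empty if $f=1$ on more than a quarter of $c$. Otherwise it consists of the lines on which $f=1$ at half or more of the points.

**Lemma 3.2.** $|\mathsf{List}_c(f)|\le4p$.

*Proof.* Suppose $f=1$ on at most a quarter of $c$. The values of a random affine function are uniform and pairwise independent. So the number of points labeled $1$ on a random line has mean and variance at most $p/4$. By Chebyshev's inequality, it reaches $p/2$ with probability at most $4/p$. ∎

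### 3.2 Hard instances

Fix a learner with $M$ bits of memory. We may assume $M\le\kappa b$, since otherwise all the claimed bounds hold. We include in $\omega$ the randomness used to draw samples, with a separate portion for each phase and each position within the phase. Given $\omega$ and the tasks, the run is then deterministic. We also run the learner on unrealizable sequences, where it has no guarantee.

The instances have two positive integer parameters $r\le k/2$ and $w\le\Delta$. Put
$$k_0=r\left\lfloor\frac k{2r}\right\rfloor\in\left[\frac k4,\frac k2\right],\qquad\alpha=\left\lfloor\frac1{100\epsilon}\right\rfloor,\qquad n=k_0\alpha=\Theta(k/\epsilon).$$
Take $n$ disjoint *blocks* of $w$ cells each, noting that $nw<\kappa$. In each of these cells $c$, draw a uniform line $a_c$ and, independently, a multiset $S_c$ of $\lceil\sqrt p\rceil$ uniform points. Write $a=(a_c)$ and $S=(S_c)$. We use three kinds of task.

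- **Base tasks.** Each $i\in[k_0]$ owns $\alpha$ blocks. The task $\mathcal D_i$ is uniform on the points of the lines $a_c$ in those blocks, with label $1$.
- **Query tasks.** Split the base tasks into $r$ equal groups. A *query* $Q$ consists of one block from each group, so its blocks belong to distinct tasks. The task $\mathcal N_Q$ picks a uniform cell $c$ of $Q$ and a uniform member of $S_c$, with label $0$.
- **The idle task** is one fixed point of an unused cell, with label $1$.

Only the base tasks depend on $a$.

Given $\omega$, the learner can decode at most $k2^M$ classifiers. Call $S$ *faithful* if, for each such $f$ and each $c$, the fraction of $S_c$ labeled $1$ by $f$ is within $0.01$ of the fraction of $c$ labeled $1$.

**Lemma 3.3.** *With probability at least $0.98$, $S$ is faithful and every sequence of these tasks whose queries contain at most $\Delta$ cells in total is realizable.*

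*Proof.* By Hoeffding's inequality, $S$ fails to be faithful with probability at most $2\kappa k2^Me^{-\sqrt p/5000}$. This is below $0.01$ for large $C_0$, because $M\le\kappa b$ and $\sqrt p\ge2^{b/8}$. Some $S_c$ meets $a_c$ with probability at most $\kappa\lceil\sqrt p\rceil/p\le0.01$. If none does, the hypothesis selecting $a_c$ in each queried cell is consistent with all tasks. ∎

We say that $f$ *exposes* the cell $c$ if $a_c\in\mathsf{List}_c(f)$.

**Lemma 3.4.** *Let $S$ be faithful, and let $f$ be a decodable classifier with loss at most $\epsilon$ on $\mathcal N_Q$ and on every base task. Then $f$ exposes at least $9/10$ of the cells of $Q$.*

*Proof.* In any block, $f=0$ on at most an $\alpha\epsilon\le0.01$ fraction of the line points. So in at most $1/50$ of the cells of $Q$ is more than half of the line labeled $0$. By faithfulness, $f=1$ on at most a $0.02$ fraction of all points in the cells of $Q$. So at most $4/50$ of these cells have more than a quarter of their points labeled $1$. All the remaining cells are exposed. ∎

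A *context* consists of $\omega$, a faithful $S$, a phase $t>k_0$, and a choice of an idle or query task for each phase strictly between $k_0$ and $t$. The first $k_0$ tasks are always the base tasks. In a fixed context, the pair $(a,Q)$ determines the run through phase $t$ with $\mathcal D_t=\mathcal N_Q$.

Call $(a,Q)$ *accurate* if $f_t$ has loss at most $\epsilon$ on $\mathcal N_Q$ and on every base task. For a set $\mathcal E$ of base tasks, call $Q$ *$\mathcal E$-usable* for $a$ if

1. $(a,Q)$ is accurate;
2. no task of $\mathcal E$ is replayed in phase $t$; and
3. at least $r/2$ blocks of $Q$ belong to tasks of $\mathcal E$.

**Lemma 3.5 (Encoding).** *Fix a context. Suppose that for at least $1/5$ of the tuples $a$ there is a set $\mathcal E=\mathcal E(a)$ such that at least a $2^{-r}/5$ fraction of the queries are $\mathcal E$-usable for $a$. Then $M=\Omega(nwb)$.*

We first derive the theorem from this lemma.

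*Proof of Theorem 1.1.* Let $R\le\min\{d,k^2\}/36$, and set
$$\bar R=\max\{4R,1\},\qquad r=\min\{\bar R,\lfloor k/2\rfloor\},\qquad T=\lceil\bar R/r\rceil,\qquad w=\lfloor\Delta/(Tr)\rfloor.$$
Since $\bar R\le\lfloor k/2\rfloor^2$, we have $T\le k/2$. If $R=0$ then $Tr=1$, and otherwise $4R\le Tr\le8R\le\Delta$. Hence $w\ge1$ and $w=\Omega(d/(R+1))$.

Present the base tasks, then idle tasks, and finally $T$ query tasks with independent uniform queries. At most $Trw\le\Delta$ cells are queried. By Lemma 3.3, with probability at least $0.97$, $S$ is faithful and the learner succeeds.

At most $2R/r\le T/2$ query phases contain more than $r/2$ replays. Choose a query phase $t$ uniformly, and call $(a,Q)$ *good* if it is accurate and phase $t$ has at most $r/2$ replays. By averaging, in some context at least a $0.48$ fraction of the pairs are good. So for at least $1/5$ of the tuples $a$, at least $1/5$ of the queries form a good pair with $a$.

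Fix such an $a$, and put each base task in $\mathcal E$ independently with probability $1/2$. If $(a,Q)$ is good, at most $\lfloor r/2\rfloor$ tasks are replayed. We can therefore pick $\lceil r/2\rceil$ tasks that own a block of $Q$ and are not replayed. With probability at least $2^{-r}$, the set $\mathcal E$ contains all the picked tasks and no replayed task, in which case $Q$ is usable. Some $\mathcal E$ thus meets the hypothesis of Lemma 3.5, and
$$M=\Omega(nwb)=\Omega\left(\frac{kdb}{\epsilon(R+1)}\right).$$
If $R\le k/8$ then $T=1$, and the argument uses only the accuracy of $f_k$.

For the bound $\Omega(db)$ with any number of replays, take $r=T=1$ and $w=\Delta$. Fix $\omega$, a faithful $S$ and $Q$ so that at least a $0.97$ fraction of the tuples $a$ are accurate. There are $2^M$ final states and $2^\Delta$ possible sets of exposed cells in $Q$. Lemmas 3.2 and 3.4 and a union bound give $0.97\le2^M2^\Delta(4/p)^{0.9\Delta}$. Hence $M=\Omega(db)$. ∎

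### 3.3 Proof of the encoding lemma

Let $\gamma=10^{-7}$ and $J=\lceil\gamma n/r\rceil$. Fix $a$ and $\mathcal E$ as in the hypothesis.

**Choosing queries.** We choose usable queries $Q_1,\dots,Q_J$ in turn. Let $F$ be the set of blocks in the queries chosen so far, so that $|F|\le(J-1)r\le\gamma n$. For a uniform query, the number of its blocks in $F$ is a sum of independent indicators with mean $|F|r/n\le\gamma r$. By (1), it reaches $r/5$ with probability at most
$$(5e\gamma)^{r/5}<10^{-r}\le2^{-r}/5.$$
So some usable query has fewer than $r/5$ blocks in $F$. We choose it next.

Consider the classifier produced on this query. By Lemma 3.4, at most $r/5$ of the query's blocks have fewer than half of their cells exposed. Therefore at least $r/2-r/5-r/5=r/10$ of its blocks belong to tasks of $\mathcal E$, lie outside $F$, and have at least half of their cells exposed. *Mark* the exposed cells of these blocks. No cell is marked twice, so the final number $G$ of marked cells is at least $Jrw/20$.

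**Encoding $a$.** We record:

1. the learner's state at the end of phase $t-1$;
2. the queries $Q_1,\dots,Q_J$, and which cells each of them marked;
3. the line of every unmarked cell;
4. for every marked cell $c$, the position of $a_c$ in $\mathsf{List}_c(f)$, where $f$ is the classifier produced on the query that marked $c$.

**Decoding.** Every marked cell belongs to a task of $\mathcal E$. So item 3 and the context determine all tasks before phase $t$ that lie outside $\mathcal E$. No chosen query causes a replay of a task in $\mathcal E$. Starting from item 1, we can therefore simulate phase $t$ on each chosen query and obtain its classifier. Item 4 then gives the remaining lines. The encoding is thus injective.

**Counting.** Items 1 and 2 have at most $2^M(2n)^{Jrw}$ possibilities. Given these, items 3 and 4 have at most $p^{2nw}(4/p)^G$ possibilities, by Lemma 3.2. Hence
$$\tfrac15\,p^{2nw}\le2^M(2n)^{Jrw}\,p^{2nw}\,(4/p)^{Jrw/20}.$$
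Using $n<\kappa$ and $p\ge\kappa^{100}$, we obtain
$$M+3\ge Jrw\left(\tfrac1{20}\log_2(p/4)-\log_2(2n)\right)\ge\frac{Jrw\log_2p}{40}\ge\frac{Jrwb}{160}.$$
For large $C_0$ the right side is at least $6$. Since $Jr\ge\gamma n$, it follows that $M\ge\gamma nwb/320$. ∎

## 4 Memory efficient algorithm with few replays

We now prove Theorem 1.2. Section 4.1 constructs the specialists, Section 4.2 gives the learner, and Section 4.3 counts its replays.

### 4.1 Specialists

A specialist is built from a sequence $U=(u_1,\dots,u_m)$ of genuine examples. It also keeps a sequence $C$ of genuine examples, initially empty, to which it only appends. Put
$$q=\lceil64\log m\rceil,\qquad K=\lceil40qd\log(m+1)\rceil,$$
and assume $m\ge4K$ and $m\ge2$. A *random subset* $W\subseteq[m]$ contains each index independently with probability $1/(4q)$.

For $W\subseteq[m]$, let $N(W,C)$ be the number of labelings of the points of $(u_s)_{s\in W}$ induced by hypotheses consistent with $C$. The labels stored in $U$ play no role in this count. Write $C+z$ for $C$ with $z$ appended. We say that $W$ *vouches for $z$ given $C$* if
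$$N(W,C+\bar z)<\tfrac12N(W,C).$$
Since $N(W,C+z)+N(W,C+\bar z)\ge N(W,C)$, no $W$ vouches for both $z$ and $\bar z$. Let $\mathrm{vote}_C(z)$ be the probability that a random subset vouches for $z$ given $C$.

An index $s$ is *doubted* given $C$ if
$$\Pr_W[\,W\text{ does not vouch for }u_s\text{ given }C\mid s\notin W\,]>1/4.$$
The sequence $C$ is *settled* if no index is doubted. The specialist works as follows.

- **Settling.** While some index is doubted, append $u_s$ for the least such $s$. This is done at creation and after every update.
- **Prediction.** On a point $x$, output $y$ if $\mathrm{vote}_{C'}(x,y)>1/2$ for *every* settled prefix $C'$ of $C$. If neither label qualifies, abstain.
- **Update.** When shown a genuine example $z$ on which it outputs the wrong label, append $z$ and settle. On any other example, do nothing.

Over time, the output on a point can change only to an abstention. Two consequences will be used repeatedly. The set of genuine examples that receive the *wrong label* only shrinks. The set $\mathsf{Lost}$ of genuine examples that do *not receive the right label* only grows.

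**Lemma 4.1 (Few updates).** *At all times $|C|\le K$. In particular, settling terminates and there are at most $K$ updates.*

*Proof.* Consider the potential $\Phi(C)=\mathbb E_W\log N(W,C)$. Since $h^*$ is consistent with $C$, we have $0\le\Phi\le d\log(m+1)$. Appending an example never increases any $N(W,C)$. It suffices to show that each appended example lowers $\Phi$ by at least $1/(40q)$.

If $z$ is appended because of a wrong label, then $\mathrm{vote}_C(\bar z)>1/2$. So $N(W,C+z)<N(W,C)/2$ with probability more than $1/2$, and $\Phi$ drops by at least $(\log2)/2$.

Suppose instead that $u_s$ is appended because $s$ is doubted. Take any $W$ with $s\notin W$ that does not vouch for $u_s$, and put $W'=W\cup\{s\}$. Then
$$N(W',C)=N(W,C+u_s)+N(W,C+\bar u_s)\ge\tfrac32N(W,C+u_s)=\tfrac32N(W',C+u_s).$$
The sets $W'$ obtained in this way have total probability more than $\frac1{4q}\cdot\frac14$. So $\Phi$ drops by at least $\log(3/2)/(16q)\ge1/(40q)$. ∎

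The next lemma is the core of the analysis.

**Lemma 4.2 (Lifetime coverage).** *Let $\nu$ be a distribution on genuine examples, and let $Y$ be a fixed finite set of genuine examples. With probability at least $1-\delta'$ over $U\sim\nu^m$, the following holds for every sequence of examples from $Y$ shown to the specialist, even one that depends on $U$. At all times,*
$$\nu(\mathsf{Lost})\le\frac{8(1+\Lambda)}m,\qquad\text{where}\quad\Lambda=K\log\big(4(|Y|+m+1)\big)+\log(1/\delta').$$

*Proof.* A *template* is a sequence of at most $K$ symbols from the disjoint union of $Y$ and $[m]$, with some of its prefixes designated. There are at most $(4(|Y|+m+1))^K$ templates. Given $U$, a template defines a sequence $C$ by replacing each index $s$ with $u_s$.

**Step 1: a holdout inequality for every template.** Fix a template, and let $I\subseteq[m]$ be the set of indices in it. Let $\mathbf W=(W_1,\dots,W_q)$ be independent random subsets. Define:

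- $B$, the set of genuine $z$ such that, for some designated prefix $C'$, at least $3q/8$ of the sets $W_1,\dots,W_q$ do not vouch for $z$ given $C'$;
- $O=[m]\setminus(I\cup W_1\cup\dots\cup W_q)$;
- $Z=|\{s\in O:u_s\in B\}|$.

For fixed $\mathbf W$, the set $B$ depends only on the examples $u_s$ with $s\notin O$. Conditioned on these, $Z$ is binomial with parameters $|O|$ and $\nu(B)$. Its conditional expectation of $e^{-Z}$ is therefore
$$\big(1-(1-1/e)\nu(B)\big)^{|O|}\le e^{-|O|\nu(B)/2}.$$
Thus $\mathbb E_U\exp(|O|\nu(B)/2-Z)\le1$ for every $\mathbf W$. By Jensen's inequality,
$$\mathbb E_U\exp\Big(\mathbb E_{\mathbf W}\big[|O|\nu(B)/2-Z\big]\Big)\le1.$$
Markov's inequality and a union bound show that, with probability at least $1-\delta'$ over $U$, every template satisfies
$$\tfrac12\,\mathbb E_{\mathbf W}\big[|O|\nu(B)\big]\le\mathbb E_{\mathbf W}Z+\Lambda.\tag{2}$$

Fix such a $U$. By Lemma 4.1, the specialist's actual sequence $C$, with its settled prefixes designated, comes from a template. We estimate both sides of (2) for that template.

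**Step 2: the right side.** Condition on $s\in O$. The sets $W_1,\dots,W_q$ remain independent, each conditioned to omit $s$. Given a settled prefix, each fails to vouch for $u_s$ with probability at most $1/4$. Hoeffding's inequality and a union bound over prefixes give $\Pr[u_s\in B\mid s\in O]\le(K+1)e^{-q/32}$. Hence
$$\mathbb E_{\mathbf W}Z\le m(K+1)/m^2\le1.$$

**Step 3: the left side.** Let $z\in\mathsf{Lost}$. Given some settled prefix, a random subset fails to vouch for $z$ with probability at least $1/2$. By Hoeffding's inequality, $\Pr_{\mathbf W}[z\in B]\ge1-e^{-q/32}\ge3/4$. Also $\mathbb E[m-|O|]\le K+m/4\le m/2$. Therefore
$$\mathbb E_{\mathbf W}\big[|O|\cdot\mathbf 1[z\in B]\big]\ge m\Pr[z\in B]-\mathbb E[m-|O|]\ge m/4.$$
Integrating over $z$ gives $\mathbb E_{\mathbf W}[|O|\nu(B)]\ge(m/4)\,\nu(\mathsf{Lost})$.

Substituting both estimates into (2) proves the lemma. ∎

### 4.2 The algorithm

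**Notation.** We may assume $R\le k/\epsilon$. Otherwise we use the budget $\lfloor k/\epsilon\rfloor$, which accounts for the term $d$ in Theorem 1.2. Put
$$V=k+R,\qquad L=\lfloor\log_2V\rfloor+1,\qquad\eta=\frac{\epsilon(R+1)}{48Lk},$$
$$n_0=(K+1)\left\lceil\frac{4L}\epsilon\log\frac{3VL(K+1)}\delta\right\rceil,\qquad n_1=\left\lceil\frac{48}\epsilon\log\frac{6V^2}\delta\right\rceil.$$
Since $R+1\le2k/\epsilon$, we have $6\eta L\le1/4$.

Take $m=\lceil C_1d\Gamma^3/\eta\rceil$ for a large constant $C_1$. Since $K=O(d\log^2m)$, this ensures $m\ge4K$. It also makes the bound of Lemma 4.2 at most $\eta$ when $|Y|\le kVn_0$ and $\delta'=\delta/(3V)$.

**Overview of the algorithm.** The visits made so far are divided into *segments*, kept on a stack with the oldest at the bottom. A segment of level $j$ consists of $2^j$ consecutive visits. It stores its level, a weight, samples $U^{(j)},\dots,U^{(L-1)}$ of size $m$ each, and a specialist built from $U^{(j)}$. The samples of higher levels are reserved for later merges. The learner also stores a test set $\mathsf{Test}_i$ for each task.

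The *current classifier* $f$ consults the specialists from oldest to newest and returns the first label it receives. If all of them abstain, it returns $0$.

> **Phase $t$**
> 1. Run $\mathrm{Visit}(t,\ \mathcal X\times\{0,1\},\ 1)$.
> 2. While $f$ errs on more than a $3\epsilon/4$ fraction of $\mathsf{Test}_i$ for some $i\le t$:
>    - Take the least such $i$. We call this a *request* for task $i$.
>    - If $R$ replays have already been made, give up.
>    - Otherwise run $\mathrm{Visit}(i,E,\hat\lambda)$, where $E$ is the set of examples on which $f$ errs and $\hat\lambda$ is the fraction of $\mathsf{Test}_i$ in $E$.
> 3. Output $f_t=f$.

> **$\mathrm{Visit}(i,E,\hat\lambda)$**
> 1. By rejection sampling, draw independent samples $U^{(0)},\dots,U^{(L-1)}$, each of size $m$, from $\mathcal D_i(\cdot\mid E)$.
> 2. Draw $n_0$ fresh examples from $\mathcal D_i$, and show them in order to every specialist on the stack.
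> 3. Replace $\mathsf{Test}_i$ by $n_1$ fresh examples from $\mathcal D_i$.
> 4. Push a segment of level $0$, with weight $\hat\lambda$ and the samples of step 1.
> 5. While the top two segments have the same level $j$, replace them by one segment of level $j+1$. Discard their specialists and add their weights. For each $j'>j$, fill each position of $U^{(j')}$ independently from the same position in one of the two segments, chosen with probability proportional to its weight.
> 6. Build a specialist for the top segment from $U^{(j)}$, where $j$ is its level.

For a visit or request $v$, write $i_v,E_v,\hat\lambda_v$ for its arguments, and put $\lambda_v=\mathcal D_{i_v}(E_v)$. A segment $A$ has weight $\hat\lambda_A=\sum_{v\in A}\hat\lambda_v$ and an associated distribution
$$\nu_A=\sum_{v\in A}\frac{\hat\lambda_v}{\hat\lambda_A}\,\mathcal D_{i_v}(\cdot\mid E_v).$$
If $A$ receives a specialist, let $\mathsf{Lost}_A$ be its set $\mathsf{Lost}$ at the time it is discarded or the run ends.

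We need three events. The first two follow from standard concentration arguments, given in Appendix A.

**Lemma 4.3 (Tests).** *With probability at least $1-\delta/3$, every output $f_t$ has loss at most $\epsilon$ on $\mathcal D_1,\dots,\mathcal D_t$, and every request $v$ satisfies $\lambda_v>\epsilon/2$ and $\lambda_v/2\le\hat\lambda_v\le3\lambda_v/2$.*

**Lemma 4.4 (Training).** *With probability at least $1-\delta/3$, every specialist that has gone through step 2 of a visit to task $i$ gives the wrong label, from then on, on a set of $\mathcal D_i$-mass at most $\epsilon/(4L)$.*

**Lemma 4.5 (Coverage).** *With probability at least $1-\delta/3$, every segment $A$ that receives a specialist satisfies $\nu_A(\mathsf{Lost}_A)\le\eta$.*

*Proof.* For each $i\in[k]$ and $v\in[V]$, draw in advance the $n_0$ examples that step 2 will use if the $v$-th visit goes to task $i$. This is possible because the tasks are fixed. Condition on these examples, and let $Y$ be the set of all of them. Then $|Y|\le kVn_0$, and specialists are shown only members of $Y$.

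Suppose a segment $A$ of level $j$ receives a specialist. Up to that moment, the level-$j$ samples of its visits have been copied but never inspected. Neither they nor the coins used to merge them have affected any classifier, weight or request. Their drawing can therefore be deferred to that moment. By step 5, conditioned on the rest of the history, $U^{(j)}$ has distribution $\nu_A^m$.

Apply Lemma 4.2 with $\delta'=\delta/(3V)$. It covers every later choice of examples from $Y$, however that choice depends on $U^{(j)}$. Each visit builds one specialist, so a union bound over the at most $V$ visits finishes the proof. ∎

### 4.3 Bounding the number of replays

**Lemma 4.6.** *On the events of Lemmas 4.3–4.5, there are at most $R$ requests.*

*Proof.* Let $\Sigma$ be the sum of $\lambda_v$ over all requests, including a last one on which the learner might give up.

Consider a request $v$ for task $i$ and a genuine $z\in E_v$. Let $\mathrm{prev}(v,z)$ be the latest earlier visit $v'$ to task $i$ with $z\in E_{v'}$. It exists, because the first visit to $i$ has $E=\mathcal X\times\{0,1\}$. Let $A(v,z)$ be the segment that contains $v'$ at the time of the request. Since $f$ errs on $z$, at least one of the following holds:

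- (a) a specialist below $A(v,z)$ on the stack gives $z$ the wrong label;
- (b) the specialist of $A(v,z)$ does not give $z$ the right label, and so $z\in\mathsf{Lost}_{A(v,z)}$.

A specialist as in (a) was built before the visit $v'$ and has stayed on the stack since. It therefore went through step 2 of a visit to task $i$. The stack holds at most $L$ specialists. By Lemma 4.4, the examples of type (a) have total $\mathcal D_i$-mass at most $\epsilon/4\le\lambda_v/2$. Hence
$$\lambda_v/2\le\mathcal D_i\big(\{z\in E_v:z\in\mathsf{Lost}_{A(v,z)}\}\big).\tag{3}$$

Charge each pair $(v,z)$ counted in (3) to the pair $(\mathrm{prev}(v,z),z)$. No pair $(v',z)$ is charged twice, because only the first request after $v'$ for the same task with $z$ in its error set can charge it. Summing (3) over requests, and letting $A$ range over the segments that receive a specialist, we get
$$\frac\Sigma2\le\sum_A\sum_{v'\in A}\lambda_{v'}\,\mathcal D_{i_{v'}}(\mathsf{Lost}_A\mid E_{v'})\le2\sum_A\hat\lambda_A\,\nu_A(\mathsf{Lost}_A)\le3\eta\sum_A\sum_{v'\in A}\lambda_{v'}.$$
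The second step uses $\lambda_{v'}\le2\hat\lambda_{v'}$. The third uses Lemma 4.5 and $\hat\lambda_{v'}\le3\lambda_{v'}/2$.

Each visit belongs to at most one segment of each level. The first visits have total mass $k$, and the replays have total mass at most $\Sigma$. Therefore $\Sigma\le6\eta L(k+\Sigma)$. Since $6\eta L\le1/4$,
$$\Sigma\le8\eta Lk=\epsilon(R+1)/6.$$
Every request contributes more than $\epsilon/2$ to $\Sigma$. So the number of requests is at most $(R+1)/3<R+1$. ∎

*Proof of Theorem 1.2.* With probability at least $1-\delta$, all three events hold. By Lemma 4.6 the learner never gives up. By Lemma 4.3 every $f_t$ is accurate on all tasks so far.

**Memory requirement.** There are at most $L+1$ segments at any time, and each stores at most $Lm+K$ examples. The test sets hold $kn_1$ examples. Since $L=O(\Gamma)$, the total is
$$O(L^2m+kn_1)=O\left(\Gamma^6\frac{kd}{\epsilon(R+1)}+\Gamma\frac k\epsilon\right).$$
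The weights are multiples of $1/n_1$ and are at most $V$. So levels, weights and counters take $O(\Gamma^2)$ bits. ∎

## 5 A quadratic separation result for blind replay

Formally, a learner is blind if the sequence of tasks it replays in phase $t$ is determined by $t$, $\omega$ and its state at the end of phase $t-1$. The sequence may include task $t$ itself, and the learner may use each visit in any way.

*Proof of Theorem 1.3.* Use the instances of Section 3.2 with $r=1$ and $w=\Delta$, so that $k_0=\lfloor k/2\rfloor$. Choose a phase $t\in\{k_0+1,\dots,k\}$ and a query $Q$ uniformly and independently. Present the base tasks, then idle tasks in all the remaining phases except that $\mathcal D_t=\mathcal N_Q$.

Let $P_t$ be the set of base tasks replayed in phase $t$. By blindness, it is the same as in the run with the same $a$ and $\omega$ in which all tasks after $k_0$ are idle. So $P_t$ does not depend on $Q$, and $\sum_{t>k_0}|P_t|\le R$. The task that owns $Q$ is uniform in $[k_0]$. It therefore lies in $P_t$ with probability at most
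$$\frac R{k_0(k-k_0)}\le\frac{k^2/100}{k^2/6}=0.06.$$

By Lemma 3.3, with probability at least $0.97$, $S$ is faithful and $(a,Q)$ is accurate. Put $\mathcal E(a)=[k_0]\setminus P_t$. By averaging, there is a context in which $Q$ is $\mathcal E(a)$-usable for at least a $0.9$ fraction of the pairs $(a,Q)$. The hypothesis of Lemma 3.5 follows, and $M=\Omega(nwb)=\Omega(kdb/\epsilon)$. ∎

## 6 Discussion

The suggestion in [CPP22] that replay is the way around their lower bound turns out to be correct, and little replay is needed. When $d\ge k$, one replay per task removes the factor $k$ from the memory, while the learner stays accurate after every arrival. Periodic replay cannot do this in the worst case. What works is to test for forgetting, replay only what was forgotten, and let old components respond to conflict by abstaining.

One range of parameters remains open. For $R\gg d$ and $k/\epsilon\gg d$, the memory of our algorithm is dominated by the test sets, and we have no matching lower bound. The test sets are unnecessary if the environment reports the current losses. They are also unnecessary with $O(kdb)$ replays: the halving algorithm stores $O(db)$ counterexamples, and it can retest all tasks after each one. Between these budgets, the question is how cheaply a learner can find out *which* task it has forgotten.

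Our results are information-theoretic and assume realizable tasks fixed in advance. The specialists count labelings, which may take exponential time. We do not know whether the same tradeoff can be reached efficiently with an ERM oracle, or in the presence of label noise.

## A Missing proofs from Section 4

*Proof of Lemma 4.3.* Fix $v\in[V]$ and consider the test set drawn in the $v$-th visit, say to task $i$. Compare the real run with a run that uses the same randomness but never consults this test set. The two runs coincide until this test set causes a request. At that point it is replaced or the run ends. So every classifier evaluated on it in the real run is one of the at most $V$ classifiers of the second run. Given the history before it was drawn, the test set is independent of those classifiers.

Let $\lambda$ be the loss of one such classifier on $\mathcal D_i$, and let $\hat\lambda$ be its loss on the test set. By (1), we have
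$$|\hat\lambda-\lambda|\le\tfrac14\max\{\lambda,\epsilon\}\tag{4}$$
except with probability $2e^{-n_1\epsilon/48}\le\delta/(3V^2)$. Take a union bound over the at most $V^2$ pairs of a test set and a classifier.

Suppose (4) always holds. If $\lambda>\epsilon$, then $\hat\lambda\ge3\lambda/4>3\epsilon/4$, so the phase cannot end. If $\hat\lambda>3\epsilon/4$, then $\lambda>\epsilon/2$, and (4) gives $|\hat\lambda-\lambda|\le\lambda/2$. ∎

*Proof of Lemma 4.4.* Fix a visit, to task $i$ say, and a specialist on the stack. Split the $n_0$ examples of step 2 into $K+1$ equal batches. Suppose that at the start of a batch the specialist gives the wrong label on $\mathcal D_i$-mass more than $\epsilon/(4L)$. Then the batch causes no update with conditional probability at most $\delta/(3VL(K+1))$. By a union bound over visits, specialists and batches, with probability at least $1-\delta/3$ every such batch causes an update.

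By Lemma 4.1, at least one of the $K+1$ batches causes no update. At the start of that batch, the wrongly labeled mass is therefore at most $\epsilon/(4L)$. It never increases afterwards. ∎
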